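# Greedy Entropy Search for an Independence Map: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang and Wong claimed that their greedy algorithm, run on any probabilistic model, returns an independence map together with the exact distribution of the model. **The claim is false, so no proof of it at full strength can be given.** Three binary variables refute it, by an example from those authors' later work with Cercone.

We give a short proof that the full conclusion holds for every model once the stopping rule is changed. The corrected algorithm returns the same network as the original whenever the original is right.

We also show that the original algorithm can fail on a strictly positive model with a chordal perfect map, and we give a condition under which its output is correct.

**Keywords:** Markov networks, independence maps, chordal graphs, entropy, greedy search.

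## 1 Introduction

A Markov network can be learned from a probabilistic model (PM) by starting with no links and repeatedly adding the link that lowers the entropy most while keeping the graph chordal. Xiang and Wong [10] stop this search when no single link lowers the entropy by a given threshold. Their main result, Theorem 8 of [10], asserts that for every PM the search halts with an independence map (I-map) whose associated distribution is that of the model. We call this *the I-map claim*.

The claim cannot be proved as stated. Xiang, Wong and Cercone [11, 12] later found that single link searches miss dependencies of parity type, and we verify below that such a model defeats the algorithm for every threshold.

In this paper, we prove two corrected statements. Theorem 6 keeps the class of all PMs and the whole conclusion, and changes only the stopping rule. Its proof takes two short lemmas. Theorem 10 keeps the original algorithm and adds two hypotheses, neither of which can be dropped. No result of [10] is used.

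Section 2 fixes the notation, and Section 3 states the two algorithms. Section 4 refutes the claim and proves the correction. Section 5 treats models in which parity effects cannot occur. Section 6 discusses earlier work.

## 2 Background and Terminologies

Let $M$ be a PM over a set $N$ of $n$ variables with finite ranges, and let $P_M$ be its joint distribution. All entropies $H$ are taken under $P_M$ and measured in bits. For disjoint sets, $Ind(X,Z,Y)$ means that $X$ and $Y$ are independent given $Z$. The quantity
$$I(X;Y|Z)=H(X|Z)-H(X|Y\cup Z)$$
is nonnegative, and is zero iff $Ind(X,Z,Y)$ holds.

A graph on $N$ is an *I-map* of $M$ if $Ind(X,Z,Y)$ holds whenever $Z$ separates $X$ from $Y$. It is a *perfect map* if the converse also holds. A set of nodes is *complete* if its members are pairwise adjacent. A graph is *chordal* if it has no chordless cycle on four or more nodes.

Let $G$ be chordal, with a junction forest whose cliques are $C_i$ and whose sepsets are $S_j$. The *projected distribution* and the *entropy* of $G$ are
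$$P_G=\frac{\prod_i P_M(C_i)}{\prod_j P_M(S_j)},\qquad h(G)=\sum_i H(C_i)-\sum_j H(S_j),\tag{1}$$
with $0/0=0$.

Given an ordering of the nodes, let $\pi(v)$ be the set of earlier neighbours of $v$. The ordering is *perfect* if every $\pi(v)$ is complete. We use three standard facts, none of which requires positivity.

**(F1)** A graph is chordal iff it has a perfect ordering. That ordering may begin with any complete set, listed in any order. (Maximum cardinality search can begin in this way, and always produces a perfect ordering of a chordal graph [8].)

**(F2)** $P_G$ is a probability distribution. For any perfect ordering, $P_G=\prod_v P_M(v|\pi(v))$ and $h(G)=\sum_v H(v|\pi(v))$ [7].

**(F3)** If a distribution is a product of nonnegative functions on complete sets of $G$, then $G$ is an I-map of it [7].

## 3 The Learning Algorithms

A link $xy$ missing from a chordal graph $G$ is *admissible* if $G+xy$ is chordal. Its *gain* is $h(G)-h(G+xy)$. The *best link* is the admissible link of greatest gain, with ties broken by a fixed order on pairs. For a threshold $\epsilon>0$, the algorithm of [10] is as follows.

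**Algorithm 1**

```
begin
    G := the graph on N with no links;
    while some admissible link has gain at least ε, do
        add the best link to G;
    return G and P_G;
end
```

The pseudocode of [10] can also be run with $\epsilon\le 0$. It still accepts only links of positive gain. If it reaches an incomplete graph with no such link, it repeats the same pass forever.

The corrected algorithm stops according to how much entropy remains to be removed.

**Algorithm 2**

```
begin
    G := the graph on N with no links;
    while h(G) > H(N), do
        add the best link to G, even if its gain is zero;
    return G and P_G;
end
```

## 4 I-mapness of the Algorithms

Proposition 3 refutes the I-map claim. The model is taken from [11].

**Proposition 3** *Let $n\ge3$, and let $M$ be given on $\{0,1\}^n$ by*
$$P_M(x_1,\dots,x_n)=2^{-n}\left(1+\tfrac12(-1)^{x_1+\dots+x_n}\right).$$
*If $\epsilon>0$, Algorithm 1 returns a graph that is not an I-map and a distribution different from $P_M$. If $\epsilon\le0$, it does not halt.*

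Proof:

Summing over any one variable cancels the sign term, so every marginal on a proper subset of $N$ is uniform. At the empty graph, each link $xy$ therefore has gain $H(x)+H(y)-H(x,y)=0$. For $\epsilon\le0$ the first pass repeats forever. For $\epsilon>0$ the output is the empty graph with the uniform distribution, which is not $P_M$.

The empty graph asserts that $x_1$ is independent of $\{x_2,\dots,x_n\}$. But the conditional probability of $x_1=0$ is $3/4$ or $1/4$, according to the parity of the other variables. □

The error in [10] lies in the proof of its Proposition 6. That proof starts from a false independence $Ind(X,Z,Y)$, and then needs $Ind(a,Z,b)$ to be false for some single $a\in X$ and $b\in Y$. The model above violates this with $X=\{x_1\}$, $Y=N\setminus X$ and $Z=\emptyset$.

We now prove the correction. Lemma 4 says that Algorithm 2 stops only at a correct network.

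**Lemma 4** *For every chordal $G$ we have $h(G)\ge H(N)$. Equality holds iff $P_G=P_M$, and in that case $G$ is an I-map of $M$.*

Proof:

By (1), the expectation of $-\log P_G$ under $P_M$ is $h(G)$. Hence
$$h(G)-H(N)=\sum P_M\log\frac{P_M}{P_G}.$$
By Gibbs' inequality this is nonnegative, and zero iff $P_G=P_M$. In that case $P_M$ factorizes over the complete sets $\{v\}\cup\pi(v)$ by (F2), and (F3) applies. □

Lemma 5 says that the search can always continue.

**Lemma 5** *If $G$ is chordal and the node $t$ is not adjacent to every other node, then some link at $t$ is admissible.*

Proof:

Take a perfect ordering that begins with $t$, and let $u$ be the first later node not adjacent to $t$. All nodes between them are adjacent to $t$, so $\pi(u)\cup\{t\}$ is complete. The same ordering is therefore perfect for $G+tu$. □

Theorem 6 gives the conclusion of the I-map claim for every model.

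**Theorem 6** *For every PM $M$, Algorithm 2 halts and returns $(G,P_G)$ such that $G$ is an I-map of $M$ and $P_G=P_M$. Whenever Algorithm 1 returns a network with these properties, Algorithm 2 returns the same network.*

Proof:

The complete graph has entropy $H(N)$. So while $h(G)>H(N)$, the graph is incomplete and Lemma 5 supplies a link to add. After at most $\binom n2$ additions the loop ends, and Lemma 4 gives both properties.

If Algorithm 1 adds $xy$ to $G$, then $h(G)>h(G+xy)\ge H(N)$, so Algorithm 2 also continues at $G$ and adds the same link. If Algorithm 1 stops with $P_G=P_M$, then $h(G)=H(N)$, so Algorithm 2 stops there too. □

Like the I-map claim, Theorem 6 does not promise a minimal or sparse I-map. Both algorithms score $O(n^4)$ candidate graphs, but Algorithm 2 also needs $H(N)$, which may be expensive to obtain.

Some use of the joint distribution is unavoidable. The model of Proposition 3 and the uniform model have identical proper marginals, so no procedure that reads only proper marginals can return $P_M$ for both.

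## 5 Learning Models with Composition

A PM satisfies *composition* if $Ind(X,Z,Y)$ and $Ind(X,Z,W)$ together imply $Ind(X,Z,Y\cup W)$. This excludes the model of Proposition 3. It holds whenever $M$ has a perfect map, since graph separation has the same property. One might therefore expect the I-map claim to hold for such models. It does not.

Lemma 7 is the known formula for the gain [3], with the argument of [1].

**Lemma 7** *An admissible link $xy$ has gain $I(x;y|S_{xy})$, where $S_{xy}$ is the set of common neighbours of $x$ and $y$.*

Proof:

The set $S=S_{xy}$ is complete, since otherwise $G$ has a chordless cycle on four nodes. Take a perfect ordering of $G+xy$ beginning with $S,x,y$. No later node is adjacent to both $x$ and $y$, so the ordering is also perfect for $G$. Only $\pi(y)$ differs between the two graphs. By (F2), the gain is $H(y|S)-H(y|S\cup\{x\})$. □

Proposition 8 shows that early greedy choices can make a necessary link inadmissible.

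**Proposition 8** *There is a strictly positive PM over seven variables, with a chordal perfect map and no marginally independent pair, on which Algorithm 1 does not return an I-map for any threshold or tie-breaking order.*

Proof:

*The model.* Let $N=\{a,b,c,d\}\cup T$ with $|T|=3$. Let $\Gamma$ consist of the link $ad$ and all links that meet $T$. The ordering $T,a,d,b,c$ is perfect, so $\Gamma$ is chordal.

Take independent fair bits, and give each bit to a set of *holders* as in Table 1. The value of a variable is the list of bits it holds. We first analyse this model, and then make it strictly positive.

| Set of holders | Bits for each such set |
|---|---|
| $\{x,t,y\}$ with $t\in T$ and $xy\in\{ab,bc,cd\}$ | 6 |
| $\{x,t,y\}$ with $t\in T$ and $xy\in\{ac,bd\}$ | 1 |
| any pair of nodes that meets $T$ | 4 |
| $\{a,d\}$ | 1 |

Table 1: The bits shared by the seven variables.

Here $H(X)$ counts the bits held in $X$. Hence $I(X;Y|Z)$ counts the bits whose set of holders meets both $X$ and $Y$ and avoids $Z$. The sets in Table 1 are exactly the node sets of the chordless paths of $\Gamma$ with at least one link. Thus $I(X;Y|Z)=0$ iff $Z$ separates $X$ from $Y$, and $\Gamma$ is a perfect map.

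Table 2 lists the number of bits common to each pair. All entries are positive, so no pair is marginally independent. By Lemma 7, each entry bounds the gain of the corresponding link from above.

| Pair ($t,t'\in T$) | $ab,bc,cd$ | $tb,tc$ | $ta,td$ | $tt'$ | $ac,bd$ | $ad$ |
|---|---|---|---|---|---|---|
| Common bits | 18 | 17 | 11 | 4 | 3 | 1 |

Table 2: Pairwise mutual informations.

*The search.* We follow it for as long as a positive gain is available. A threshold can only cut this run short.

1. While $G$ is a proper subgraph of the path $a-b-c-d$, each missing link of that path is admissible, and its ends have no common neighbour. Its gain is 18, and all other gains are at most 17. So the first three links are $ab$, $bc$ and $cd$.

2. While some link meeting $T$ is missing, Lemma 5 provides an admissible one. Its gain is at least 4, because four bits are held by its two ends alone. The links $ac$, $bd$ and $ad$ have gain at most 3. So all links meeting $T$ are added next.

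3. Now only $ac$, $bd$ and $ad$ are missing. The first two have gain zero, because their common neighbourhoods contain $T$ and so separate their ends in $\Gamma$. The link $ad$ is inadmissible, because it would close a chordless cycle on $a,b,c,d$.

Thus $ad$ is never added. In any returned graph the other five nodes separate $a$ from $d$, although $I(a;d|N\setminus\{a,d\})=1$.

*Strict positivity.* Let $U$ be the uniform distribution on all configurations, and for $0<\delta<1$ let $Q_\delta$ be the projection of $(1-\delta)P_M+\delta U$ on $\Gamma$. Then $Q_\delta$ is strictly positive and has $\Gamma$ as an I-map.

Since $Ind(b,T,\{a,d\})$ and $Ind(c,T,\{a,b,d\})$ hold in $M$, the chain rule gives $P_M=P_\Gamma$. As $\delta\to0$, each factor in (F2) converges on the support of $P_M$, so $Q_\delta\to P_M$ there. Both have total mass one, so the convergence holds everywhere.

For small $\delta$, continuity keeps the finitely many positive values $I(X;Y|Z)$ positive, and preserves the strict comparisons in steps 1 and 2. Hence $\Gamma$ is a perfect map of $Q_\delta$, and the search reaches the same graph. Step 3 uses only the fact that $\Gamma$ is an I-map, so the search fails in the same way. □

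Composition does make the corrected stopping rule local. By Proposition 9, the test in Algorithm 2 then needs only marginals on at most $k+1$ variables, where $k$ is the largest clique size of the current graph.

**Proposition 9** *Let $M$ satisfy composition, and fix a perfect ordering of $G$. Then $h(G)=H(N)$ iff $Ind(v,\pi(v),w)$ holds for every node $v$ and every earlier node $w$ not adjacent to $v$.*

Proof:

Let $R(v)$ be the set of earlier nodes not adjacent to $v$. By (F2) and the chain rule,
$$h(G)-H(N)=\sum_v I(v;R(v)|\pi(v)).$$
Each term is nonnegative. By composition, it vanishes iff $Ind(v,\pi(v),w)$ holds for every $w\in R(v)$. □

Theorem 10 shows that, under composition and with a small threshold, Algorithm 1 can fail only if its output contains a path like the one in Proposition 8.

**Theorem 10** *Let $M$ satisfy composition, and let $\epsilon>0$ be no larger than any positive value of $I(x;y|Z)$. If the graph $G$ returned by Algorithm 1 has no chordless path on four nodes, then $G$ is an I-map of $M$ and $P_G=P_M$.*

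Proof:

Every missing link $xy$ is admissible, since a chordless cycle on four or more nodes in $G+xy$ would leave a chordless path on four nodes in $G$. The algorithm has stopped, so Lemma 7 gives
$$Ind(x,S_{xy},y)\quad\text{for all distinct nonadjacent }x,y.\tag{2}$$

Let $B(u)$ consist of $u$ and its neighbours. If $u$ and $v$ are adjacent, one of $B(u)$ and $B(v)$ contains the other. Otherwise a node from each difference would extend $uv$ to a chordless path or cycle on four nodes. In particular, for distinct nonadjacent $u$ and $w$,
$$s\in S_{uw}\ \text{ implies }\ B(s)\supsetneq B(u),\tag{3}$$
because $w\in B(s)\setminus B(u)$.

Order the nodes by nonincreasing degree. Then $B(u)\supseteq B(v)$ for every $u\in\pi(v)$, so the ordering is perfect. Fix $v$ and an earlier node $w$ not adjacent to it. Put $S=S_{vw}$ and $A=(\{v\}\cup\pi(v))\setminus S$. By (3), $S\subseteq\pi(v)$.

No $u\in A$ is adjacent to $w$, and each has $S_{uw}=S$. Indeed, $B(u)\supseteq B(v)$ gives $S\subseteq S_{uw}$. Conversely, by (3), every $s\in S_{uw}$ is adjacent to $v$.

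By (2) and composition, $I(A;w|S)=0$. Since $\pi(v)=S\cup(A\setminus\{v\})$, the chain rule gives $I(v;w|\pi(v))=0$. Proposition 9 and Lemma 4 finish the proof. □

Proposition 3 shows that composition cannot be dropped from Theorem 10. Proposition 8 shows the same for the condition on paths.

## 6 Related Work

**Comparison with Xiang and Wong**

The argument of [10] passes through five propositions and a lemma. Its aim is to find an admissible link of *positive* gain at every incorrect graph, and no such link need exist. Theorem 6 needs only an admissible link, which is why its proof is short. The cross-entropy identity in Lemma 4 is standard and also appears in [10]. Lemma 5 is a variant of the known fact that nested chordal graphs are joined by single link steps [4].

**Comparison with multi-link search**

The failure of single link search on parity models, and on the wider class of pseudo-independent models, is due to Xiang, Wong and Cercone [11, 12]. Their remedy, developed further by Hu and Xiang [5], is to examine several links at once. It is the closest earlier correction. Algorithm 2 keeps single link steps and uses a global stopping test instead, so the two corrections concern different algorithms. The failure in Proposition 8 has another cause, since that model has no marginally independent pair.

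**Comparison with Auvray and Wehenkel**

Auvray and Wehenkel [1] study a chordal search that can also delete links, and give an optimality result for models with an undirected perfect map. For a model with hidden variables, they exhibit an incorrect local optimum that is a path on four nodes. That obstruction is theirs. Proposition 8 shows that Algorithm 1 can actually reach it from the empty graph, even when a chordal perfect map exists. Johnson et al. [6] describe a similar blocking effect in greedy search over planar graphs.

We know of no earlier statement of Proposition 8 or Theorem 10. Assigning independent information to connected sets of nodes follows the information-diagram view of Markov random fields [13]. The nested neighbourhoods used in Theorem 10 go back to Wolk [9].

**Comparison with Chickering and Meek**

Chickering and Meek [2] prove that composition suffices for greedy equivalence search over Bayesian networks. Proposition 9 uses their idea of reducing a false independence to one between single variables. In a Bayesian network the corresponding arc can always be added. In a chordal graph the link may be inadmissible, so the idea yields a stopping test but does not rescue the I-map claim.
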